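# Annealed NF-ULA: a logarithmic noise threshold for posterior sampling with Poincaré priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms with learned priors are a standard tool in Bayesian imaging, but their convergence theory does not say when they run in time polynomial in the number of pixels $d$. We answer this question for priors that satisfy a Poincaré inequality, with no convexity or sub-Gaussian assumption. Normalize the Poincaré constant and the norm of the forward operator to one. If the noise variance satisfies $\sigma^2\ge C\log d$, an annealed version of the normalizing flow-based unadjusted Langevin algorithm (NF-ULA) samples the posterior of a typical observation in polynomially many steps. If $1\le\sigma^2=o(\log d)$, no algorithm can do so. We construct inpainting problems with flow priors and Lipschitz scores that require $d^{\,c\log d/\sigma^2}$ evaluations of the flow. The upper bound rests on a dimension-free spectral estimate: every fixed function of the image is orthogonal, up to a relative error $e^{-c\sigma^2}$, to the slow modes of the posterior Langevin dynamics.

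## 1. Introduction

Consider the linear inverse problem
$$y=Ax+\sigma z,\qquad x\sim p,\quad z\sim\mathcal N(0,I_m),\tag{1.1}$$
where $x\in\mathbb R^d$ is the unknown image. The Bayesian solution is the posterior $p(x|y)$, and uncertainty quantification requires samples from it. Cai, Tang, Mukherjee, Li, Schönlieb and Zhang [5] proposed to learn $p$ with a normalizing flow and to use its score in the unadjusted Langevin algorithm. Following the analysis of plug-and-play priors in [16], they proved geometric ergodicity and a bias bound when the score is Lipschitz. The contraction rate in that analysis is not quantified in $d$, so it leaves open whether the chain needs polynomially or exponentially many steps.

Some restriction on the prior is necessary. Gupta et al. [13] used one-way functions to build priors that are easy to sample but have intractable posteriors. Those priors consist of exponentially many separated modes. The standard assumption that excludes such behaviour is a Poincaré inequality, under which Langevin sampling of the *prior* is efficient [8]. It is therefore natural to ask when a Poincaré inequality for the prior makes the *posterior* tractable.

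Existing guarantees need more structure. Xun, Gupta and Price [22] assume a strongly log-concave prior, or local log-concavity together with an accurate side measurement. Bruna and Han [4] assume a covariance bound that is uniform over Gaussian tilts of the prior. Parulekar et al. [20] treat general priors, but with a weaker notion of approximation than total variation. Other results exploit the form of a specific model [18, 19]. For a general Poincaré prior one can reweight prior samples. This costs about the exponential of the information in the data [6], and for a standard Gaussian prior with $A=I$ it is polynomial only when $\sigma^2\gtrsim d/\log d$.

### 1.1. Contributions

Let $C_P$ denote the Poincaré constant of $p$.

1. We prove a dimension-free bound on the slow modes of the posterior dynamics (Theorem 3.2). It implies that the posterior mean is approximated by a polynomial of degree $O(\sigma^2/(C_P\|A\|^2))$, with exponentially small error (Corollary 3.3).
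2. We show that annealed NF-ULA reaches average total variation error $\varepsilon$ in polynomially many steps when $\sigma^2\gtrsim C_P\|A\|^2\log(d/\varepsilon)$ (Theorem 3.4). The observation may then carry on the order of $d/\log d$ nats. The learned score only has to be accurate in $L^2(p)$.
3. We show that the logarithm is necessary for every algorithm (Theorem 4.1). This query lower bound is unconditional, and the hard priors satisfy the Lipschitz score assumption of [5].

Several ingredients come from earlier work. The annealing path is that of [22], and it is an instance of Eldan's stochastic localization [12]. Chaining warm starts without a true spectral gap follows the strategy of [14], also used in [10]. Those papers prove weak Poincaré inequalities for their targets, whereas we control only the functions that the algorithm encounters. Hermite expansion in the noise is used for low-degree estimation bounds in [21], and truncating a generator by degree is familiar from particle systems [15]. The discretization argument follows [7, 9]. Hiding an inversion problem in an inpainting task is the idea of [13].

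Sec. 2 gives the background and the algorithm. Sec. 3 states the spectral estimate and the convergence theorem, and Sec. 4 states the lower bound. Sec. 5 discusses what remains open. All proofs are in the Appendix.

## 2. Mathematical background and the proposed method

### 2.1. Langevin dynamics and the Poincaré inequality

For a positive continuous probability density $\pi$, let $W^{1,2}(\pi)$ be the space of $f\in L^2(\pi)$ whose weak gradient is in $L^2(\pi)$. Cutting off and mollifying shows that $C_c^\infty$ is dense in it. Let $L_\pi\ge0$ be the self-adjoint operator of the form $\pi(|\nabla f|^2)$. Its kernel consists of the constants. If $\log\pi\in C^2$, then $e^{-rL_\pi}$ is the semigroup of the reversible diffusion
$$dX_r=\nabla\log\pi(X_r)\,dr+\sqrt2\,dW_r .$$
This diffusion does not explode, because the constant function has zero energy.

**Assumption 1.** The prior $p$ is positive and continuous, and $\operatorname{Var}_p(f)\le C_P\,p(|\nabla f|^2)$ for all $f\in W^{1,2}(p)$.

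We use the following standard facts [1, Chapter 4]. The Poincaré constant of a product is the largest constant of its factors. It is subadditive under convolution, and an $\ell$-Lipschitz map multiplies it by at most $\ell^2$. Every 1-Lipschitz $f$ satisfies
$$p\big(f\ge p(f)+r\big)\le 3e^{-r/\sqrt{C_P}}.\tag{2.1}$$
In particular, $p$ has moments of all orders.

### 2.2. Normalizing flow priors

A normalizing flow defines a density $q_\theta$ as the image of a simple base distribution under an invertible map $T_\theta$. It provides exact samples, $\log q_\theta$ and $\nabla\log q_\theta$. An additive coupling layer [11] is a map $(u,w)\mapsto(u,w+\Phi(u))$.

A Lipschitz flow with a Gaussian or logistic base satisfies a Poincaré inequality. So do all log-concave priors and many scale mixtures with exponential tails. Priors with such tails are not Lipschitz images of a Gaussian.

To control the time discretization we need one averaged regularity condition.

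**Assumption 2.** $\log p\in C^2$ and $S^2:=p(\|\nabla^2\log p\|_F^2)<\infty$.

If the score is also $\mathrm L$-Lipschitz, then $S\le \mathrm L\sqrt d$. We impose no regularity on the learned score $\nabla\log q_\theta$. This matters because, contrary to the sufficient condition stated in [5], ReLU coupling layers can have discontinuous scores. For $T_\theta^{-1}(x_1,x_2)=(x_1,x_2+\max(x_1,0))$ with a Gaussian base, $\partial_1\log q_\theta$ jumps by $-x_2$ across $x_1=0$.

### 2.3. Annealed ULA with an NF prior

The algorithm adds artificial noise to the observation and removes it in $J$ stages. Each stage runs the NF-ULA iteration of [5] with regularization weight one and no projection.

**Algorithm 1 (annealed NF-ULA).** Input: $y$, a step size $\delta>0$, and integers $J,N$.

1. Draw a standard Brownian bridge $(\beta_t)_{t\in[0,1]}$ in $\mathbb R^m$. Set $t_j=j/J$ and $y_j=t_jy+\sigma\beta_{t_j}$.
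2. Draw $\hat X\sim q_\theta$.
3. For $j=1,\dots,J$, repeat the following update $N$ times, each time with a fresh $\xi\sim\mathcal N(0,I_d)$:
$$\hat X\leftarrow \hat X+\delta\,\nabla\log q_\theta(\hat X)+\frac{\delta}{\sigma^2}A^\top(y_j-t_jA\hat X)+\sqrt{2\delta}\,\xi .$$
4. Output $\hat X$.

Stage $j$ targets the posterior of the observation $y_j/t_j$ at noise level $\sigma/\sqrt{t_j}$. We write $\hat p(\cdot|y)$ for the law of the output.

## 3. Theoretical analysis

### 3.1. Notations

The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants.

In this subsection, in Lemma 3.1 and Theorem 3.2, and in Appendices A.1–A.4, we translate and rescale so that
$$\mathbb EX=0,\qquad C_P=1,\qquad Y=BX+Z,\qquad B=\sqrt{C_P}\,A/\sigma .$$
Here $C_P$ in the formula for $B$ is the original constant, and $Z\sim\mathcal N(0,I_m)$ is independent of $X$. Algorithm 1 is equivariant under this change.

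Let $\pi_y$ be the posterior. Let $\mathcal H$ be the $L^2$ space of the joint law of $(X,Y)$, with norm $\|\cdot\|$. Let $D$ be the weak gradient in $x$ *at fixed $y$*, with domain $\mathcal D=\{F\in\mathcal H: DF\in\mathcal H^d\}$. It is closed, and $C_c^\infty(\mathbb R^{d+m})$ is a core. Put $\mathcal L=D^*D$. Since
$$\|DF\|^2=\mathbb E\,\pi_Y\big(|\nabla_xF(\cdot,Y)|^2\big),$$
the operator $\mathcal L$ is the direct integral of the posterior generators $L_{\pi_y}$. Its kernel consists of the functions of $y$.

Writing $F(x,y)=\tilde F(x,y-Bx)$ identifies $\mathcal H$ with the $L^2$ space of the *independent* pair $(X,Z)$. In these coordinates,
$$DF=\nabla_x\tilde F-B^\top\nabla_z\tilde F.\tag{3.1}$$
We use three subspaces:

- $\mathcal H_k$ consists of the polynomials of degree at most $k$ in $z$ with coefficients in $L^2(p)$. The orthogonal projection onto it is $Q_k$.
- $\mathcal D_k\subset\mathcal H_k$ consists of those with coefficients in $W^{1,2}(p)$.
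- $\mathcal P_k\subset\mathcal D_k$ consists of the polynomials of degree at most $k$ in $y$ alone. The orthogonal projection onto it is $\Pi_k$.

The Hermite expansion in $z$ gives
$$\|\nabla_z\tilde F\|\le\sqrt k\,\|F\|,\qquad F\in\mathcal H_k.\tag{3.2}$$

### 3.2. Slow modes of the posterior

Under Assumption 1 an individual posterior can be strongly multimodal. The first lemma says that test functions of low degree in the data cannot detect this.

**Lemma 3.1.** Suppose Assumption 1 holds and $\|B\|\sqrt k<1$. Then for all $F\in\mathcal D_k$,
$$\|F-\Pi_kF\|\le\frac{\|DF\|}{1-\|B\|\sqrt k}.$$

*Proof.* See Appendix A.1.

The operator $\mathcal L$ raises the degree by at most one, and the part that does so is small. Iterating this observation gives the main estimate.

**Theorem 3.2.** Suppose Assumption 1 holds, and let $K\ge0$ be an integer with $16K\|B\|^2\le1$. Then the orthogonal projection
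$$P=\mathbf 1_{[0,1/4]}(\mathcal L)-\Pi_K$$
satisfies
$$\|PQ_k\|\le(3/5)^{K-k}\qquad\text{for all }k\ge0 .$$

*Proof.* See Appendix A.2.

The range of $P$ contains all modes with relaxation rate in $(0,1/4]$. It also contains all functions of the data that are orthogonal to $\mathcal P_K$. A function of the image alone lies in $\mathcal H_0$, so it is nearly orthogonal to both. In the original units this has the following consequence, in which no logarithm appears.

**Corollary 3.3.** Suppose Assumption 1 holds, and let $K=\lfloor\sigma^2/(16C_P\|A\|^2)\rfloor$. There is a polynomial map $\hat x$ of degree at most $K$ such that
$$\mathbb E\,\big|\mathbb E[X|Y]-\hat x(Y)\big|^2\le e^{-K}\operatorname{Tr}\operatorname{Cov}(X).$$
Moreover,
$$\mathbb E\operatorname{Tr}\big(\operatorname{Cov}(X|Y)-4C_PI\big)_+\le e^{-K}\operatorname{Tr}\operatorname{Cov}(X).$$

*Proof.* See Appendix A.3.

### 3.3. Convergence of annealed NF-ULA

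Define
$$\kappa=C_PS+\sqrt d,\qquad \varepsilon_{\rm sc}^2=C_P\;p\big(|\nabla\log q_\theta-\nabla\log p|^2\big).$$

**Theorem 3.4.** There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(4d/\varepsilon)$, and assume
$$\sigma^2\ge C_0\,C_P\|A\|^2\Lambda .\tag{3.3}$$
Run Algorithm 1 with
$$J=\lceil d+\Lambda\rceil,\qquad \delta=\frac{C_P\,\varepsilon^2}{C_0^2J^2\kappa^2\Lambda},\qquad N=\Big\lceil\frac{C_0C_P\Lambda}{\delta}\Big\rceil .$$
Then, for $Y$ generated by (1.1),
$$\mathbb E\,\mathrm{TV}\big(\hat p(\cdot|Y),p(\cdot|Y)\big)\le\varepsilon+\mathrm{TV}(q_\theta,p)+C_0J\sqrt\Lambda\;\varepsilon_{\rm sc}.$$
The algorithm uses one sample from the flow and $O(J^3\kappa^2\Lambda^2/\varepsilon^2)$ score evaluations.

*Proof.* See Appendix A.4.

If the flow is itself taken as the prior, the last two error terms vanish. For an $\mathrm L$-Lipschitz score the cost is $d^4(1+C_P\mathrm L)^2/\varepsilon^2$ up to logarithms. We have not optimized this polynomial. Markov's inequality turns the average bound into a bound for most observations.

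## 4. Inpainting below the threshold

We now show that the logarithm in (3.3) cannot be removed. The hard priors are flows that consist of a known base density followed by one additive coupling layer.

A *query* at a point returns the coupling function and all its derivatives at that point. One query therefore suffices to evaluate the layer, its inverse, the exact density or the score, or to draw a fresh prior sample. Algorithms may be randomized and adaptive, and all other computation is free.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following holds whenever $1\le\sigma^2\le c\log d$. There exist a coordinate mask $A$ and a finite family of smooth positive flow densities on $\mathbb R^d$ such that:

1. every $p$ in the family has $C_P\le1$ and a $(C\log^2d)$-Lipschitz score;
2. any algorithm that achieves $\mathbb E\,\mathrm{TV}(\hat p(\cdot|Y),p(\cdot|Y))\le1/2$ for every $p$ in the family needs at least $d^{\,c\log d/\sigma^2}$ queries.

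*Proof.* See Appendix A.5.

The image in the construction consists of independent patches. Each patch is a pattern multiplied by an exponentially distributed contrast. All patterns are connected through zero contrast, which gives the Poincaré inequality. However, a typical image contains a patch with contrast of order $\log d$. That patch transmits on the order of $\log^2d/\sigma^2$ nats, and we use them to pose an inversion problem.

Theorems 3.4 and 4.1 together determine the order of the threshold.

**Corollary 4.2.** Consider $C^2$ flow priors with $C_P\le1$ and a $d$-Lipschitz score, and operators with $\|A\|\le1$.

- If $\sigma^2\ge C\log d$, annealed NF-ULA attains average error $1/d$ with $d^{O(1)}$ queries.
- If $1\le\sigma^2=o(\log d)$, every algorithm that attains average error $1/2$ on this class needs $d^{\,\omega(1)}$ queries.

## 5. Conclusion and outlook

For Poincaré priors, the noise variance at which posterior sampling becomes tractable is of order $C_P\|A\|^2\log d$. An annealed form of NF-ULA attains this order. Approximation of the posterior mean behaves differently. At a large constant noise level it is close to a polynomial of constant degree, although sampling in total variation is then superpolynomially hard.

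The results have three limitations.

- We determine the order of the threshold but not its constant.
- The guarantee concerns the annealed algorithm and data drawn from the model. It does not cover the single-stage chain of [5] from an arbitrary start.
- The low-noise experiments of [5] lie outside (3.3). Theorem 4.1 shows that a Poincaré inequality and a Lipschitz score cannot by themselves give polynomial-time guarantees in that regime.

The lower bound uses an exponential tail in an essential way. It remains open whether a constant noise level suffices for log-Sobolev priors, and in particular for Lipschitz flows with a Gaussian base.

## References

[1] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[2] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.

[3] S. Bobkov, M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, *Probab. Theory Related Fields* 107 (1997).

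[4] J. Bruna, J. Han, Posterior sampling with denoising oracles via tilted transport, arXiv:2407.00745.

[5] Z. Cai, J. Tang, S. Mukherjee, J. Li, C.-B. Schönlieb, X. Zhang, NF-ULA: Normalizing flow-based unadjusted Langevin algorithm for imaging inverse problems, arXiv:2304.08342.

[6] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).

[7] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang, Sampling is as easy as learning the score, ICLR 2023.

[8] S. Chewi, M. A. Erdogdu, M. Li, R. Shen, M. S. Zhang, Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev, COLT 2022.

[9] A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, *J. R. Stat. Soc. B* 79 (2017).

[10] E. Davies, H. Lee, J. S. Sandhu, J. Shi, Weak Poincaré inequalities via approximate stochastic localization: application to sampling the Sherrington–Kirkpatrick model, arXiv:2607.08160.

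[11] L. Dinh, D. Krueger, Y. Bengio, NICE: Non-linear independent components estimation, arXiv:1410.8516.

[12] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[13] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, Diffusion posterior sampling is computationally intractable, ICML 2024.

[14] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu, Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses, arXiv:2411.09075.

[15] C. Landim, J. Quastel, M. Salmhofer, H.-T. Yau, Superdiffusivity of asymmetric exclusion process in dimensions one and two, *Comm. Math. Phys.* 244 (2004).

[16] R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra, Bayesian imaging using plug & play priors: when Langevin meets Tweedie, *SIAM J. Imaging Sci.* 15 (2022).

[17] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

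[18] A. Montanari, Y. Wu, Posterior sampling in high dimension via diffusion processes, arXiv:2304.11449.

[19] R. Nickl, S. Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, arXiv:2009.05298.

[20] A. Parulekar, L. Rout, K. Shanmugam, S. Shakkottai, Efficient approximate posterior sampling with annealed Langevin Monte Carlo, arXiv:2508.07631.

[21] T. Schramm, A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50 (2022).

[22] Z. Xun, S. Gupta, E. Price, Posterior sampling by combining diffusion models with annealed Langevin dynamics, NeurIPS 2025, arXiv:2510.26324.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

On polynomials of degree at most $k$, the map $g\mapsto\mathbb E\,g(BX+\cdot)$ is the identity plus a map that lowers the degree. It is therefore bijective. Hence there is $g\in\mathcal P_k$ such that $G=F-g$ satisfies $\mathbb E\,\tilde G(X,z)=0$ for every $z$.

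Apply the Poincaré inequality for each fixed $z$ and integrate over $z$. Using (3.1), (3.2) and $Dg=0$, we get
$$\|G\|\le\|\nabla_x\tilde G\|\le\|DG\|+\|B\|\,\|\nabla_z\tilde G\|\le\|DF\|+\|B\|\sqrt k\,\|G\| .$$
Since $\|F-\Pi_kF\|\le\|G\|$, the claim follows. ∎

### A.2. Proof of Theorem 3.2

Since $\mathcal P_K\subset\ker\mathcal L$, the operator $P$ is an orthogonal projection that commutes with $\mathcal L$. For $\phi$ in the domain of $\mathcal L$,
$$\|P\mathcal L\phi\|\le\tfrac14\|P\phi\|.\tag{A.1}$$
Put $\vartheta_k=\|PQ_k\|\le1$. It suffices to prove $\vartheta_k\le\frac35\vartheta_{k+1}$ for $k<K$. Fix such a $k$, so that $\|B\|\sqrt{k+1}\le1/4$. Let $f\in\mathcal H_k$ with $\|f\|=1$, and put $f_0=f-\Pi_kf$.

*Step 1: a truncated Poisson equation.* On $V=\mathcal D_k\cap\mathcal P_k^\perp$, Lemma 3.1 gives $\|\phi\|\le\frac43\|D\phi\|$. We also have $\|\nabla_x\tilde\phi\|\le\|D\phi\|+\frac14\|\phi\|$. Thus $V$ is a Hilbert space for the norm $\|D\phi\|$. By the Riesz theorem there is $\phi\in V$ with
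$$\langle D\phi,D\psi\rangle=\langle f_0,\psi\rangle\tag{A.2}$$
for all $\psi\in V$. Both sides vanish for $\psi\in\mathcal P_k$, so (A.2) holds for all $\psi\in\mathcal D_k$. Taking $\psi=\phi$ gives
$$\|D\phi\|\le\tfrac43,\qquad\|\phi\|\le\tfrac{16}9 .$$

*Step 2: the residual.* Let $\psi\in C_c^\infty(\mathbb R^{d+m})$ and $\psi_{k+1}=(Q_{k+1}-Q_k)\psi$. Then $Q_k\psi\in\mathcal D_k$. In the coordinates $(x,z)$ we have $Q_k\nabla_x=\nabla_xQ_k$ and $Q_k\nabla_z=\nabla_zQ_{k+1}$. Hence
$$Q_kD\psi=DQ_k\psi-B^\top\nabla_z\tilde\psi_{k+1}.$$
The components of $D\phi$ lie in $\mathcal H_k$, so (A.2) yields
$$\langle D\phi,D\psi\rangle=\langle f_0,\psi\rangle-\langle BD\phi,\nabla_z\tilde\psi_{k+1}\rangle .$$
By (3.2), the last inner product equals $\langle r,\psi\rangle$ for some $r\in\mathcal H_{k+1}$ that does not depend on $\psi$ and satisfies
$$\|r\|\le\|B\|\sqrt{k+1}\,\|D\phi\|\le\tfrac13 .$$
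Since $C_c^\infty$ is a core for $D$, the function $\phi$ is in the domain of $\mathcal L$, and $f_0=\mathcal L\phi+r$.

*Step 3: the recursion.* We have $Pf=Pf_0$, $\phi\in\mathcal H_k$ and $r\in\mathcal H_{k+1}$. By (A.1),
$$\|Pf\|\le\tfrac14\vartheta_k\|\phi\|+\vartheta_{k+1}\|r\|\le\tfrac49\vartheta_k+\tfrac13\vartheta_{k+1}.$$
Taking the supremum over $f$ gives $\frac59\vartheta_k\le\frac13\vartheta_{k+1}$. ∎

### A.3. Proof of Corollary 3.3

The coordinates $X_i$ belong to $\mathcal H_0$, and $(3/5)^2<e^{-1}$. Theorem 3.2 therefore gives
$$\sum_i\|PX_i\|^2\le e^{-K}\operatorname{Tr}\operatorname{Cov}(X).\tag{A.3}$$
Take $\hat x_i=\Pi_KX_i$. Then $\mathbb E[X_i|Y]-\hat x_i=(\mathbf 1_{\{0\}}(\mathcal L)-\Pi_K)X_i$. This projection is dominated by $P$, which proves the first bound.

For the second bound, write $\operatorname{Cov}(X|Y=y)=\Gamma_y^{\rm slow}+\Gamma_y^{\rm fast}$. The two terms are the Gram matrices of the coordinates projected onto the spectral subspaces of $L_{\pi_y}$ for $(0,1/4]$ and $(1/4,\infty)$. The function $x\mapsto v\cdot x$ has energy $|v|^2$, so $\Gamma_y^{\rm fast}\preceq4I$. Consequently,
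$$\operatorname{Tr}\big(\operatorname{Cov}(X|Y)-4I\big)_+\le\operatorname{Tr}\Gamma_Y^{\rm slow}.$$
The expectation of the right side is bounded by (A.3). ∎

### A.4. Proof of Theorem 3.4

We use the normalization of Sec. 3.1, so $\|B\|^2\le1/(C_0\Lambda)\le1$. The constants $C$ below do not depend on $C_0$. Put
$$K=\lfloor C_0\Lambda/16\rfloor,\qquad \tau=N\delta\in[C_0\Lambda,\,2C_0\Lambda].$$

*Step 1: reduction to one stage.* The process $W_t=tZ+\beta_t$ is a Brownian motion independent of $X$. The algorithm uses the observations $Y_t=tBX+W_t$. Given $(Y_s)_{s\le t}$, the image $X$ has density
$$\pi_t(x)\propto p(x)\exp\big(Y_t\cdot Bx-t|Bx|^2/2\big).$$
In particular $\pi_0=p$, and $\pi_1$ is the target posterior.

Let $M_j$ be the Markov kernel of stage $j$, and let $e_j=\mathrm{TV}(\pi_{t_{j-1}}M_j,\pi_{t_j})$. Markov kernels contract total variation, and averaging over the bridge can only decrease it. Therefore
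$$\mathbb E\,\mathrm{TV}\big(\hat p(\cdot|Y),\pi_1\big)\le\mathrm{TV}(q_\theta,p)+\sum_{j=1}^J\mathbb E\,e_j .\tag{A.4}$$
Fix $j$, and write $s=t_{j-1}$ and $t=t_j$. Below, $\|\cdot\|_a$ is the $L^a$ norm over $(X,W)$.

*Step 2: the density ratio.* We have $\pi_s=\ell\,\pi_t/\pi_t(\ell)$, where
$$\ell(x)=\exp\Big(-(Y_t-Y_s)\cdot Bx+\frac{|Bx|^2}{2J}\Big).$$
At the true image,
$$\ell(X)=\exp\Big(-(W_t-W_s)\cdot BX-\frac{|BX|^2}{2J}\Big),\qquad \mathbb E[\ell(X)^a|X]=\exp\Big(\frac{a(a-1)|BX|^2}{2J}\Big).$$
Let $\Omega=\{x:|Bx|^2\le J\}$, $\omega=p(\Omega^c)$ and $\rho=\ell\,\mathbf 1_\Omega$. Then
$$\|\rho(X)\|_2\le e^{1/2},\qquad\|\rho(X)\|_4\le e^{3/2},\qquad\|(\mathbf 1_\Omega/\ell)(X)\|_4\le e^{5/2}.$$

Let $\mathcal A=\{\pi_t(\Omega)\ge1/2\}$. By Markov's inequality, $\mathbb P(\mathcal A^c)\le2\omega$. Put $\gamma=\mathbf 1_{\mathcal A}/\pi_t(\ell)$. The Cauchy–Schwarz inequality gives $\pi_t(\Omega)^2\le\pi_t(\ell)\,\pi_t(\mathbf 1_\Omega/\ell)$, so $\gamma\le4\pi_t(\mathbf 1_\Omega/\ell)$. By Jensen's inequality, $\|\gamma\|_4\le4e^{5/2}$.

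Let $\mathrm P_\tau$ be the time-$\tau$ kernel of the exact Langevin diffusion for $\pi_t$. Put $\Delta(x)=\mathrm{TV}(M_j(x,\cdot),\mathrm P_\tau(x,\cdot))$. On $\mathcal A$ we have $\pi_s=\gamma\rho\,\pi_t+\mathbf 1_{\Omega^c}\pi_s$. By the reversibility of $\mathrm P_\tau$,
$$e_j\le\mathbf 1_{\mathcal A^c}+\pi_s(\Omega^c)+\frac\gamma2\,\pi_t\big(|\mathrm P_\tau\rho-\pi_t(\rho)|\big)+\gamma\,\pi_t(\rho\Delta).$$
Take expectations, and use $\mathbb E\,\pi_s(\Omega^c)=\omega$ and Hölder's inequality. This gives
$$\mathbb E\,e_j\le3\omega+C\,\|\mathrm P_\tau\rho(X)-\pi_t(\rho)\|_2+C\,\|\Delta(X)\|_2 .\tag{A.5}$$

*Step 3: relaxation.* Put $Z'=W_t/\sqrt t$. Then $Y_t/\sqrt t=\sqrt t\,BX+Z'$ is a model of the form in Sec. 3.1, with $16K\|\sqrt tB\|^2\le1$. Let $\mathcal L$ and $P$ be its operators. Decompose
$$W_t-W_s=\frac{Z'}{J\sqrt t}+\zeta .$$
The vector $\zeta$ is independent of $(X,Z')$. It also equals $Y_t-Y_s-Y_t/(Jt)$. Hence, for fixed $\zeta$, the function $\rho$ is an element of $\mathcal H$, and $\mathrm P_\tau\rho=e^{-\tau\mathcal L}\rho$. Moreover,
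$$\rho(X)=\rho_0(X,\zeta)\exp\big(-v\cdot Z'-|v|^2/2\big),\qquad v=\frac{BX}{J\sqrt t},\qquad\rho_0=\mathbb E[\rho(X)|X,\zeta].$$

On $\Omega$ we have $|v|^2\le1/(Jt)\le1$. So the component $\rho_k$ of Hermite degree exactly $k$ in $Z'$ satisfies
$$\|\rho_k\|_2^2=\frac{\mathbb E[\rho_0^2|v|^{2k}]}{k!}\le \frac e{k!}.$$
Apply Theorem 3.2 for each $\zeta$ and integrate:
$$\|P\rho\|_2\le\sum_{k\ge0}(3/5)^{K-k}\sqrt{e/k!}\le C(3/5)^K .$$
Since $\mathbf 1_{(0,1/4]}(\mathcal L)\le P$, the spectral theorem gives
$$\|\mathrm P_\tau\rho(X)-\pi_t(\rho)\|_2\le C(3/5)^K+Ce^{-\tau/4}.\tag{A.6}$$

*Step 4: discretization.* Fix the observations. Let $b=\nabla\log\pi_t$, let $\hat b$ be the drift used in stage $j$, and let $(U_r)$ be the stationary diffusion for $\pi_t$. For $g\in W^{1,2}(\pi_t)$,
$$\mathbb E|g(U_r)-g(U_0)|^2=2\langle g,(I-\mathrm P_r)g\rangle_{L^2(\pi_t)}\le2r\,\pi_t(|\nabla g|^2).$$
Applying this to truncations of the components of $b$ and using Fatou's lemma gives
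$$\mathbb E|b(U_r)-b(U_0)|^2\le2r\,\pi_t(\|\nabla b\|_F^2).$$

We use the following entropy bound [17]. A Brownian motion plus an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u_r|^2dr$ with respect to Wiener measure. Apply it on each of the $N$ steps, and combine it with the chain rule and Pinsker's inequality:
$$2\pi_t(\Delta^2)\le\frac N4\int_0^\delta\mathbb E|b(U_r)-\hat b(U_0)|^2dr\le\frac\tau2\Big(\delta\,\pi_t(\|\nabla b\|_F^2)+\pi_t(|b-\hat b|^2)\Big).$$
The functions
$$\nabla b=\nabla^2\log p-tB^\top B,\qquad b-\hat b=\nabla\log p-\nabla\log q_\theta$$
do not depend on the observations, and $\mathbb E\,\pi_t=p$. Averaging over the observations therefore yields
$$\|\Delta(X)\|_2^2\le\frac\tau4\big(\delta\kappa^2+\varepsilon_{\rm sc}^2\big).\tag{A.7}$$

*Step 5: conclusion.* The Poincaré inequality gives $\mathbb E|X|\le\sqrt d$. Also $\sqrt{\Lambda J}\ge\max(\sqrt d,\Lambda)$. By (2.1),
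$$\omega\le\mathbb P\big(|X|>\sqrt{C_0\Lambda J}\big)\le3e^{-(\sqrt{C_0}-1)\Lambda}.$$
Combining (A.5)–(A.7) with the choice of $\delta$, we obtain
$$\sum_j\mathbb E\,e_j\le CJ\Big(e^{-(\sqrt{C_0}-1)\Lambda}+(3/5)^{C_0\Lambda/16}+e^{-C_0\Lambda/4}\Big)+\frac{C\varepsilon}{\sqrt{C_0}}+CJ\sqrt{C_0\Lambda}\;\varepsilon_{\rm sc}.$$
We have $\Lambda>1$ and $J/\varepsilon\le2e^{2\Lambda}$. For a sufficiently large absolute constant $C_0$, the right side is therefore at most $\varepsilon+C_0J\sqrt\Lambda\,\varepsilon_{\rm sc}$. The theorem follows from (A.4). ∎

### A.5. Proof of Theorem 4.1

We construct priors with $C_P\le125$ and use the noise level $\sigma_0=\sqrt{125}\,\sigma$. Dividing $x$ and $y$ by $\sqrt{125}$ then gives the statement. Set
$$R=\tfrac12\log d,\qquad r=\frac R{32\sigma_0},\qquad k=\lfloor r^2\rfloor,\qquad n=\lceil3e^R\rceil .$$
If $c$ is small enough, the hypothesis $1\le\sigma^2\le c\log d$ ensures that $d$ is large, that $r^2\ge4R$, and that $2kn\le d$.

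*Step 1: the prior.* Let $a_1,\dots,a_M$ be a maximal set of unit vectors in $\mathbb R^k$ with pairwise distances at least $1$. The caps $\{u:u\cdot a_i>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ [2]. Hence $M\ge e^{k/8}$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/8]$, $\chi=0$ on $[2/5,\infty)$ and $|\chi'|\le4$. For a permutation $\varpi$ of $\{1,\dots,M\}$, define
$$\Phi_\varpi(u)=R\sum_{i=1}^M\chi\big(|u-Ra_i|/R\big)\,a_{\varpi(i)} .$$
The summands are supported in the disjoint closed balls $\mathcal B_i=\{|u-Ra_i|\le2R/5\}$. So $\Phi_\varpi$ is 4-Lipschitz, and its second derivative has norm at most $C/R$. A query of $\Phi_\varpi$ reveals at most one value $\varpi(i)$, for an index $i$ determined by the query point.

A patch is a pair $(u,v)\in\mathbb R^k\times\mathbb R^k$ given by
$$u=\min(E,R)\,a_I+\xi,\qquad v=w+\Phi_\varpi(u).$$
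Here $E$ is standard exponential, $I$ is uniform on $\{1,\dots,M\}$, $\xi\sim\mathcal N(0,I_k)$, and the coordinates of $Rw$ are standard logistic. All these variables are independent.

The image consists of $n$ independent patches, with permutations $\varpi_1,\dots,\varpi_n$, and $d-2kn$ independent standard Gaussian coordinates. The mask $A$ selects the $v$-coordinates, so $y_b=v_b+\sigma_0z_b$ for $b=1,\dots,n$. The family is indexed by the permutations, and they enter only through one additive coupling layer.

*Step 2: the Poincaré constant and the score.* For a bounded Lipschitz function $g$ on $[0,\infty)$ with $g(0)=0$, integration by parts gives $\int g^2e^{-t}dt=2\int gg'e^{-t}dt$. Hence $\int g^2e^{-t}dt\le4\int g'^2e^{-t}dt$, as in [3].

Put $V=\min(E,R)a_I$. Apply this inequality to $g(t)=f(\min(t,R)a_i)-f(0)$ and average over $i$:
$$\operatorname{Var}f(V)\le\mathbb E\big(f(V)-f(0)\big)^2\le4\,\mathbb E|\nabla f(V)|^2 .$$
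Thus $u=V+\xi$ has Poincaré constant at most $5$. The constant of $w$ is $C/R^2\le5$. The coupling layer is 5-Lipschitz, so $C_P\le125$.

The log-density of $u$ has Hessian $-I+\operatorname{Cov}(V|u)$, whose norm is at most $R^2$. The log-density of $w$ has gradient at most $R\sqrt k$ and Hessian at most $R^2/2$ in norm. Since $\sqrt k\le R$, the chain rule gives $\|\nabla^2\log p\|\le CR^2$. This proves assertion 1.

*Step 3: a posterior sample inverts a permutation.* Define
$$\mathcal G=\big\{(x,y):\ |y_b-\Phi_{\varpi_b}(u_b)|\le R/8\ \text{ for all }b\big\}.$$
Since $\sqrt k\le r$, Gaussian concentration gives $\mathbb P(|z_b|>2r)\le e^{-r^2/2}\le e^{-2R}$. The same bound holds for $\xi_b$. Each coordinate of $w_b$ exceeds $2$ in modulus with probability at most $2e^{-2R}$. Outside these events, each of $\sigma_0|z_b|$, $|\xi_b|$ and $|w_b|$ is at most $R/16$.

We have $n(2k+2)e^{-2R}\to0$ as $d\to\infty$. So with probability at least $0.99$, the true pair $(x,y)$ lies in $\mathcal G$ and $|\xi_b|\le R/8$ for all $b$.

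With probability $1-(1-e^{-R})^n\ge1-e^{-3}>0.95$, some patch has $E_b\ge R$. Let $b^*$ be the first such patch, and put $i^*=\varpi_{b^*}(I_{b^*})$. If $|\xi_{b^*}|\le R/8$, then $\Phi_{\varpi_{b^*}}(u_{b^*})=Ra_{i^*}$.

Let $x'$ be the output of an algorithm with average error at most $1/2$. The law of $(x',y)$ is within total variation distance $1/2$ of the law of $(x,y)$. Hence $(x',y)\in\mathcal G$ with probability at least $0.49$. All of the above events therefore occur together with probability at least $0.43$.

On their intersection, $|\Phi_{\varpi_{b^*}}(u'_{b^*})-Ra_{i^*}|\le R/4$. Every value of $\Phi_{\varpi_{b^*}}$ has the form $R\lambda a_i$ with $\lambda\in[0,1]$. For $i\ne i^*$ we have $a_i\cdot a_{i^*}\le1/2$, so $|\lambda a_i-a_{i^*}|\ge1/2$. It follows that
$$u'_{b^*}\in\mathcal B_i\quad\text{for the index } i=\varpi_{b^*}^{-1}(i^*).\tag{A.8}$$

*Step 4: counting queries.* Draw the permutations independently and uniformly. When $b^*$ exists, replace the observation of that patch by $Ra_{i^*}+w_{b^*}+\sigma_0z_{b^*}$. This changes nothing on the intersection considered in Step 3. So (A.8) still holds with probability at least $0.43$.

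Condition on $b^*$, $i^*$, $w_{b^*}$ and $z_{b^*}$. Condition also on all variables and permutations of the other patches, and on the algorithm's random choices. The modified observation is now fixed. The permutation $\varpi_{b^*}$ is still uniform, because $I_{b^*}$ is uniform and independent of it.

Each query reveals at most one value of $\varpi_{b^*}$, and we count the output as one more query. An algorithm with $Q$ queries therefore finds the preimage of $i^*$ with probability at most $(Q+1)/M$. Hence, for large $d$,
$$Q\ge0.43\,e^{k/8}-1\ge e^{r^2/10}.$$
Since $r^2$ is an absolute constant times $\log^2d/\sigma^2$, assertion 2 follows. ∎
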